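# Capacity Bounds for Quantum Jackson Networks without Sequence Numbers: A Square-Root Law for Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study communication over a stable Jackson network whose customers are $d$-level quantum carriers subject to waiting time-dependent erasures. Carriers may overtake one another, and they have no free sequence numbers. Let $N\ge1$ be the mean number of a source's carriers in flight and $q$ their survival probability. Suppose that the mean delay is at most a constant times the mean service time of the fastest exit node. We prove that, up to an additive constant, the classical capacity is $q\log^+(d/\sqrt N)$ bits per carrier, while codes in a fixed orthonormal basis achieve only $q\log^+(d/N)$. Quantum coding thus halves the cost of reordering, and product states suffice for this. The same effective dimension $d/\sqrt N$ governs the entanglement-assisted capacity and, in the absence of erasures, the quantum capacity. These results follow from bounds with universal constants that hold for every stable Jackson network. For qubits, we also show that entangled codewords strictly beat product codewords in every single-source network with more than one route, provided that the load is light, erasures are rare, and the receiver knows the emission times.

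## I. Introduction

Packets that cross a network of queues can arrive out of order. The classical remedy is a sequence number. With $N$ packets in flight it occupies about $\log N$ bits of each packet, which shrinks an alphabet of size $d$ to one of size about $d/N$. A quantum network has the same problem, and a label again uses degrees of freedom that could have carried data.

Mandalapu and Jagannathan [1] introduced quantum Jackson networks, in which qubits are erased as they wait in a network of Markovian queues. Their capacity expressions amount to the pumping rate times the survival probability, and orthogonal product states achieve them. This analysis treats the position of each received qubit in the codeword as known. Their physical model, however, marks a qubit only with a wavelength identifying its source. Once there are two routes, this does not determine the position.

In this paper, we ask what the network can carry when any ordering information has to fit inside the carriers. We find that quantum mechanics changes the answer. When the network mixes $N$ carriers, a classical alphabet shrinks by a factor $N$, but a Hilbert space shrinks only by a factor $\sqrt N$.

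Our code for classical messages is simple. The sender draws about $N$ consecutive carriers from one subspace of dimension about $\sqrt N$, and the message is the choice of subspace. The receiver does not reconstruct the order.

### A. Related Work and Contributions

Quantum queue-channels were developed in [2], [3] and extended to networks in [1]. For the erasure models in these papers, quantum encodings give no gain over classical ones.

Classical reordering is studied in [4]–[6]. For a uniform shuffle of $N$ packets with losses, the leading-order rate $q\log^+(d/N)$ is due to Heckel, Shomorony, Ramchandran and Tse [6].

The closest quantum work is by Diebra et al. [7]. They count the zero-error messages that survive an unknown element of a permutation group, for noiseless carriers. For a full shuffle they obtain the count (2) below and a quantum advantage, and they leave noise to future work. The underlying idea of coding in multiplicity spaces is reviewed in [8]. In the related problem of identifying a permutation of $N$ objects, about $N/e$ quantum colours are needed [9], or about $2\sqrt N$ with an entangled ancilla [10]. Subspaces serve as messages in classical network coding [11]. Entangled inputs are known to help for certain other channels [12], [13].

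The permutation produced by a queueing network is not uniform on a group. It has no block boundaries, its displacements are unbounded, and it is correlated with the erasures. Our contributions are as follows.

- We show that every Jackson network contains exact uniform shuffles at dyadic time scales. This gives converses for arbitrary entangled inputs.
- We construct codes that tolerate both the erasures and the reordering. Under the delay condition in the abstract, they determine three capacities within a constant (Theorem 1).
- We show that the gain over fixed-basis codes can be a factor of order at least $\sqrt d$ (Theorem 2 and Corollary 2).
- We extend the square-root scaling to quantum data (Theorem 3), and prove a strict gain from entangled qubit codewords at light load with rare erasures (Theorem 4).

## II. Preliminaries & System Model

Logarithms are base 2, $\log^+x=\max(\log x,0)$, and $h$ is the binary entropy.

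### A. The Shuffle Channel

We use standard facts from representation theory [14]. Schur–Weyl duality gives
$$(\mathbb C^d)^{\otimes m}=\bigoplus_\alpha \mathcal U_\alpha\otimes\mathcal V_\alpha ,$$
where $\alpha$ ranges over Young diagrams with $m$ boxes and at most $d$ rows. The unitary group acts irreducibly on $\mathcal U_\alpha$, and the symmetric group $S_m$ on $\mathcal V_\alpha$. Their dimensions are
$$s_\alpha=\frac{\prod_{(i,j)\in\alpha}(d+j-i)}{H_\alpha},\qquad f_\alpha=\frac{m!}{H_\alpha},\tag{1}$$
where $H_\alpha$ is the product of the hook lengths. Also $f_\alpha\le\sqrt{m!}$.

The *shuffle channel* applies an unknown uniform permutation to $m$ carriers. It destroys coherence between different $\alpha$ and replaces the state of $\mathcal V_\alpha$ by the maximally mixed state. It therefore factors through a Hilbert space of dimension $D(m)=\sum_\alpha s_\alpha$. The Schur–Littlewood identity gives
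$$G(z):=\sum_{m\ge0}D(m)z^m=(1-z)^{-d}(1-z^2)^{-d(d-1)/2}.\tag{2}$$
If the input is a string of basis vectors, only its multiset survives. The number of multisets has generating function $G_\perp(z)=(1-z)^{-d}$.

### B. System Model

The network has finitely many first-come-first-served nodes, and node $i$ has one exponential server of rate $\mu_i$. After service, a carrier moves to node $j$ with probability $a_{ij}$, or to the destination with probability $a_{i0}$. Loops are allowed. Independent Poisson sources feed the network, and each carrier chooses its entry node independently from a law that depends on its source. The network is open, stable and in steady state.

We fix one source, of rate $\lambda$, and treat the others as cross traffic. As in [1], the destination can tell the sources apart. A carrier has state space $\mathbb C^d$, with $d\ge2$, and this includes any header.

Coherence times are i.i.d. with an arbitrary law on $[0,\infty]$, independent of the traffic. We allow both settings of [1]. In a *repeater-less* network, a carrier's deadline is its emission time plus its coherence time. In a *repeater-assisted* network, a fresh deadline is drawn on each arrival at a node. A carrier that reaches its current deadline inside the network continues as an orthogonal erasure flag $|e\rangle$.

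Let $q$ be the stationary probability that a carrier of our source is delivered unerased, and let $\tau$ be its mean delay. We make no assumption that its waiting times at different nodes are independent, since this can fail under overtaking [15]. Define
$$\mu=\max\{\mu_i:a_{i0}>0\},\qquad N_-=\lambda/\mu,\qquad N_+=1+\lambda\tau .$$
By Little's law, $\lambda\tau$ is the mean number of the source's carriers in flight.

### C. Types of Codes

A code of length $n$ uses the first $n$ carriers emitted after time $0$. The source's other carriers are idle, and the receiver recognizes them as such. The encoder neither controls nor observes the traffic.

The receiver obtains the $n$ carriers *in order of delivery*. It also obtains the list $T$ of all emission and delivery times of the source, without being told which emission led to which delivery. It may perform any joint measurement.

A code with $M$ messages has rate $\lambda\log M/n$ bits/sec. A capacity is the supremum of the rates achievable with vanishing average error. We consider:

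- $C_\perp$, for strings from one fixed orthonormal basis, as used in [1];
- $C_\otimes$, for product-state codewords;
- $C$, for arbitrary codewords;
- $C_E$, with unlimited entanglement between sender and receiver.

We write $Q$ for the unassisted quantum capacity in qubits/sec, defined through entanglement fidelity. Then $C_\perp\le C_\otimes\le C$ and $Q\le C$. If sequence numbers were free, $C_\perp$, $C_\otimes$ and $C$ would all equal $\lambda q\log d$.

## III. Building Blocks: Hidden Shuffles and Subspace Codes

### A. Hidden Shuffles

Give node $i$ a Poisson clock of rate $\mu_i$ whose rings carry independent routing marks. At each ring, the carrier at the head of the queue, if there is one, moves as marked. The *history* consists of all emissions, entry nodes, coherence times, rings and marks.

A *dyadic interval of level* $\ell\ge0$ is an interval $[j\Delta_\ell,(j+1)\Delta_\ell)$, where $j\in\mathbb Z$ and $\Delta_\ell=2^{-\ell}/\mu$.

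**Proposition 1.** *Each unerased delivery of our source can be assigned a dyadic interval containing it, called its cell, such that the following hold for every positive integer multiple $t$ of $1/\mu$.*

*(a) Let $\mathcal G$ be the history with the times of these deliveries in $[0,t)$ replaced by their cells. Given $\mathcal G$, these times are independent and uniform on their cells.*

*(b) The mean number of these deliveries in $[0,t)$ with a cell of level $\ell$ is $\lambda q_\ell t$, where $q_\ell$ does not depend on $t$ and*
$$\sum_{\ell\ge0}q_\ell=q,\qquad \sum_{j>\ell}q_j\le2^{1-\ell}.$$

*Proof.* See Appendix VI-A. ∎

Thus carriers that share a cell are shuffled exactly, even for a receiver who is told $\mathcal G$.

### B. Subspace Codes

Put
$$r=\lfloor\sqrt{\lambda\tau}\rfloor+1,\qquad L=r^2,\qquad\text{so that}\qquad \lambda\tau<L\le2N_+ .\tag{3}$$
Let $L$ divide $n$, and split the input into blocks of $L$ consecutive carriers. The *pattern* records, for each output position, the input block of its carrier and whether it is erased. Let $k$ denote the number of unerased carriers.

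**Proposition 2.** *There is a set of at most $24^n$ patterns whose probability tends to one, and on which $k=qn+o(n)$ uniformly.*

*Proof.* Split the output into blocks of length $L$ as well. Let $z_j$ be the input block index minus the output block index of the $j$th delivered carrier. Let $X_b$ count the carriers that are among the first $bL$ emitted but not among the first $bL$ delivered. Equally many carriers cross each block boundary in each direction, so $\sum_j|z_j|=2\sum_bX_b$.

A carrier counted by $X_b$ is overtaken by one with index above $bL$. Hence it is still in the network at emission $bL+1$.

The queue contents, recorded by source, at successive emissions form an irreducible, aperiodic, positive recurrent Markov chain. Since Poisson arrivals see time averages, the mean number of our carriers under its invariant law is $\lambda\tau<L$. The ergodic theorem for the $L$-step chain gives $\sum_j|z_j|\le2n$ with probability tending to one.

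The number of such integer vectors is at most $4^n\sum_{z\in\mathbb Z^n}2^{-\sum_j|z_j|}=12^n$, and there are $2^n$ erasure sets. Finally, $k/n\to q$ by the renewal-reward theorem, since the network regenerates whenever it empties. ∎

We decode with the Hayashi–Nagaoka inequality [16]. Given operators $0\le\Gamma_m\le I$, there is a measurement under which any state $\rho$ yields an outcome other than $m$ with probability at most
$$2\operatorname{tr}\rho(I-\Gamma_m)+4\sum_{m'\ne m}\operatorname{tr}\rho\,\Gamma_{m'}.\tag{4}$$

**Proposition 3.** *Let $x$ be a random codeword and $\omega$ an independent channel state, unknown to the receiver. Suppose that for each $\omega$ in a finite set $\Omega$, the output $\rho_{x,\omega}$ is a normalized projector of rank at most $a$, and $\operatorname{tr}[(\mathbb E_x\rho_{x,\omega})^2]\le b$. Then, for every $M$ and $\delta>0$, some code with $M$ messages has error at most*
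$$\mathbb P(\omega\notin\Omega)+2\delta+4M|\Omega|ab/\delta .$$

*Proof.* Let $Y_x$ be the sum over $\omega\in\Omega$ of the support projectors of $\rho_{x,\omega}$. Let $\Gamma_x$ project onto the eigenspaces of $Y_x$ with eigenvalue at least $\delta$.

A unit vector $v$ in one of these supports satisfies $|v\rangle\langle v|\le Y_x$. Compressing by $I-\Gamma_x$ gives $\|(I-\Gamma_x)v\|^2\le\delta$. Hence $\operatorname{tr}\rho_{x,\omega}(I-\Gamma_x)\le\delta$ for $\omega\in\Omega$.

Also $\Gamma_x\le Y_x/\delta\le(a/\delta)\sum_{\omega'\in\Omega}\rho_{x,\omega'}$. For independent $x,x'$, Cauchy–Schwarz therefore gives $\mathbb E\operatorname{tr}\rho_{x,\omega}\Gamma_{x'}\le|\Omega|ab/\delta$. Draw $M$ independent codewords and apply (4). ∎

The next estimate explains the square root. Up to $r^2$ carriers can be drawn from a random $r$-dimensional subspace while their average state keeps almost the purity of the maximally mixed state.

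**Proposition 4.** *Let $P,P'$ be independent Haar-random projectors of rank $r\le d/2$ on $\mathbb C^d$. For integers $0\le m\le r^2$,*
$$\operatorname{tr}\Big[\big(\mathbb E(P/r)^{\otimes m}\big)^2\Big]=r^{-2m}\,\mathbb E(\operatorname{tr}PP')^m\le(3/d)^m .$$

*Proof.* The equality follows from independence, and the case $m=0$ is trivial. Fix $P$. Let $Z=VR$ be the QR decomposition of a $d\times r$ matrix of independent standard complex Gaussians. Then $V$ is a Haar isometry independent of $R$, so we may take $P'=VV^\dagger$.

The off-diagonal entries of $R$ have mean zero, and $R_{jj}^2$ is Gamma distributed with shape $s=d-j+1$. Hölder's inequality gives
$$(\mathbb ER_{jj})^2\ge\frac{(\mathbb ER_{jj}^2)^3}{\mathbb ER_{jj}^4}=\frac{s^2}{s+1}\ge d-r\ge\frac d2 .$$
Thus $\|\mathbb E[PZ\mid V]\|_F^2\ge(d/2)\operatorname{tr}PP'$. Since $\|PZ\|_F^2$ is Gamma distributed with shape $r^2$, Jensen's inequality and the AM–GM inequality give
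$$(d/2)^m\,\mathbb E(\operatorname{tr}PP')^m\le r^2(r^2+1)\cdots(r^2+m-1)\le(3r^2/2)^m.\qquad∎$$

## IV. Capacity of a Quantum Jackson Network without Sequence Numbers

### A. Main Results

Theorems 1–3 hold for every network of Sec. II-B, with or without repeaters.

**Theorem 1.** *The classical capacities satisfy*
$$q\log^+\frac d{\sqrt{N_+}}-7\ \le\ \frac{C_\otimes}\lambda\ \le\ \frac C\lambda\ \le\ q\log^+\frac d{\sqrt{N_-}}+10 .\tag{5}$$
*The outer bounds in (5) also hold for $C_E/(2\lambda)$. For fixed-basis codes,*
$$q\log^+\frac d{N_+}-7\ \le\ \frac{C_\perp}\lambda\ \le\ q\log^+\frac d{N_-}+10 .\tag{6}$$

**Theorem 2.** *There is a universal constant $c$ such that*
$$C\le c\,d\sqrt{\lambda\mu},\qquad C_E\le2c\,d\sqrt{\lambda\mu},\qquad C_\perp\le c\sqrt{d\lambda\mu}.$$

*Proof.* The converses apply (2) to the shuffles of Proposition 1. Achievability in Theorem 1 combines Propositions 2–4. See Appendix VI-B. ∎

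**Theorem 3.** *If $q\ge1/2$, then*
$$\frac Q\lambda\ge(2q-1)\log^+\frac d{\sqrt{N_+}}-11 .$$

*Proof.* We encode each block in the unitary-group representation whose Young diagram is the $r\times r$ square. See Appendix VI-C. ∎

*Remarks:* When $\lambda\ge\mu$, the two sides of (5) differ by at most $17+\frac12\log(1+\mu\tau)$ bits. A visit to node $i$ at load $\varrho_i$ lasts $1/(\mu_i(1-\varrho_i))$ on average. So $\mu\tau$ is bounded whenever the mean number of hops and the ratios of service rates are bounded and the loads stay away from one. The gap is then bounded independently of $d$, $\lambda$, the number of nodes and the coherence law. When $q=1$, Theorem 3 and $Q\le C$ determine $Q$ to similar accuracy.

The codes in Theorems 1 and 3 do not use $T$. Since payloads do not affect the traffic, all sources can achieve their rates simultaneously.

The following exact limits are immediate.

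**Corollary 1.** *Consider networks with $d\to\infty$, $q\to q_*$, $\mu\tau=d^{o(1)}$ and $\lambda\tau=d^{\beta+o(1)}$, where $\beta\ge0$. Then*
$$\frac{C}{\lambda\log d}\to q_*\Big(1-\frac\beta2\Big)^+,\qquad \frac{C_E}{\lambda\log d}\to q_*(2-\beta)^+,\qquad \frac{C_\perp}{\lambda\log d}\to q_*(1-\beta)^+ .$$
*The limit for $C_\otimes$ equals that for $C$. If $q_*=1$, so does the limit for $Q$.*

We next take the parallel topology of [1] with $K$ identical branches.

**Corollary 2.** *Let a single source split its traffic uniformly over $K$ parallel queues of rate $\mu$ at load $\varrho\in(0,1)$, with exponential coherence times of rate $\kappa$. Fix $\mu,\varrho,\kappa$.*

*(a) For qubits, $C=O(\sqrt K)$, whereas free sequence numbers give $\Theta(K)$.*

*(b) There is $\delta>0$ such that, for $K=\lfloor\delta d^2\rfloor$ and $d\to\infty$, we have $C_\otimes\ge\lambda$ and $C_\perp=O(\lambda/\sqrt d)$.*

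*Proof.* Here $\lambda=\varrho K\mu$ and $N_+=1+\varrho K/(1-\varrho)$. The survival probability $q=\mu(1-\varrho)/(\kappa+\mu(1-\varrho))$ is a positive constant. The upper bounds follow from Theorem 2. For small $\delta$ and large $d$, the left side of (5) is at least one. ∎

### B. Entanglement Helps for Qubits

By (5), the gain from entangled codewords is bounded in the regime above. The next result shows that it can be strictly positive, already for two parallel queues. A *route* is a sequence of nodes that a carrier follows to the destination with positive probability.

**Theorem 4.** *Let $d=2$, and fix the service rates and routing of a single-source network with at least two routes. Let the receiver know $T$, as in Sec. II-C. There is a function $\varepsilon=\varepsilon(\lambda)$, with $\varepsilon/\lambda$ tending to a positive finite limit as $\lambda\to0$, such that*
$$\frac C\lambda\ge1-\frac7{16}\varepsilon-O(\lambda^2)-2(1-q),$$
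$$\frac{C_\otimes}\lambda\le1-\frac12\varepsilon+O(\lambda^{3/2})+h(1-q).$$
*Neither $\varepsilon$ nor the implied constants depend on the coherence law. Hence, for every sufficiently small $\lambda$, we have $C>C_\otimes$ whenever $q$ is sufficiently close to one.*

*Proof.* The code uses singlet and triplet states, which a swap leaves unchanged. See Appendix VI-D. ∎

*Remarks:* The condition on routes is necessary. With only one route the order is preserved, and $C=C_\perp=\lambda q$, as in [1].

## V. Concluding Remarks

We bounded the capacities of a quantum Jackson network whose carriers have no free sequence numbers. When $\mu\tau$ is bounded and $N=\lambda\tau\ge1$, reordering reduces the usable dimension to about $d/\sqrt N$, compared with $d/N$ for classical encodings.

Several questions remain open. We have not optimized the constants, and the lower bounds in Theorems 1 and 3 are informative only for large $d$. The bounds separate when $\mu\tau$ is large, as in heavy traffic. We have not determined $Q$ in the presence of erasures, or the exact order of $C$ for fixed $d$ as $\lambda/\mu\to\infty$. Our codes are random, and efficient decoders would be of interest.

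## VI. Appendix

### A. Proof of Proposition 1

Consider an unerased carrier of our source delivered by a ring of clock $i$. Call a dyadic interval $J$ containing this ring *admissible* if:

1. clock $i$ has no other ring in $J$;
2. the carrier's final arrival at node $i$ precedes $J$;
3. its final deadline comes after $J$.

Every dyadic subinterval of an admissible interval that contains the ring is admissible. Almost surely, sufficiently short intervals are admissible. Define the cell to be the largest admissible interval.

*Part (a).* Two dyadic intervals are nested or disjoint. By condition 1, cells belonging to the same clock are therefore disjoint.

Move all the designated rings in $[0,t)$ to arbitrary points of their cells. The order of the rings of each clock is unchanged. By conditions 1 and 2, each moved ring serves the same carrier as before. That carrier leaves the network, so no arrival time at any node changes. By induction over events, every other ring has the same effect as before. By condition 3, the moved carriers are still unerased.

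The cells do not change either. Conditions 2 and 3 involve only times that were not moved. For condition 1, take a dyadic interval containing a given cell. It either contains or is disjoint from each other cell of the same clock, so the number of rings of that clock in it is unchanged.

The histories consistent with a value of $\mathcal G$ therefore form exactly the product of the cells. Given the numbers of rings in $[0,t)$ and all other data, the ordered ring times have constant density. This proves (a).

*Part (b).* Stationarity under shifts by $1/\mu$ shows that $q_\ell$ does not depend on $t$. Unerased deliveries have rate $\lambda q$, so $\sum_\ell q_\ell=q$.

Fix a dyadic interval $J$ of length $\Delta=\Delta_\ell$. An unerased delivery in $J$ has level above $\ell$ exactly when $J$ is inadmissible for it. The sums below run over nodes with $a_{i0}>0$.

Let $p_i$ be the probability that the head of queue $i$ belongs to our source. Flow balance gives $\sum_ip_i\mu_ia_{i0}=\lambda$. A delivery satisfies conditions 1 and 2 exactly when its carrier is at the head at the start of $J$ and the clock rings once in $J$. The mean number of such deliveries, erased or not, is
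$$\sum_ip_ia_{i0}\,\mu_i\Delta e^{-\mu_i\Delta}\ge\lambda\Delta(1-\mu\Delta).$$
So the mean number violating condition 1 or 2 is at most $\lambda\mu\Delta^2$.

Let $u_i$ be the probability that, at the start of $J$, the head of queue $i$ is an unerased carrier of our source with deadline in $J$. The mean number of unerased deliveries violating only condition 3 is at most
$$\sum_iu_i\,\mu_i\Delta e^{-\mu_i\Delta}\le\mu\Delta\sum_iu_ie^{-\mu_i\Delta}.$$
If clock $i$ does not ring in $J$, such a carrier is erased during $J$. The last sum is therefore at most the mean number of erasures of our carriers during $J$. This is at most $\lambda\Delta$, because each carrier is erased at most once.

Deliveries of level above $\ell$ thus have average rate at most $2\lambda\mu\Delta=\lambda2^{1-\ell}$. ∎

### B. Proofs of Theorems 1 and 2

*Upper bounds:* Write $N=N_-$, and let $t$ be $n/\lambda$ rounded up to a multiple of $1/\mu$. Let $n_J$ be the number of unerased code carriers with cell $J\subset[0,t)$. Let $n_{\rm late}$ count the code carriers delivered after $t$. At time $t$, each of these is either not yet emitted or still in flight, so $\mathbb En_{\rm late}=O(\sqrt n)$.

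Give the receiver $\mathcal G$, the delivery times of the idle carriers, and, for each $J$, the unordered set of delivery times of its $n_J$ code carriers. This information determines $T$ and is independent of the message. By Proposition 1(a), given this information, the groups undergo independent uniform shuffles. The conditional channel therefore factors through a Hilbert space of dimension
$$d^{\,n_{\rm late}}\prod_JD(n_J).$$

By Holevo's bound, the mutual information with the message is at most the expected logarithm of this dimension. With entanglement assistance it is at most twice that. For fixed-basis codes, $D$ may be replaced by the number of multisets.

For $0<z<1$, (2) gives $\log D(m)\le m\log(1/z)+\log G(z)$. There are $2^\ell\mu t$ intervals of level $\ell$ in $[0,t)$. Fano's inequality and Proposition 1(b) now give, for any $z_\ell\in(0,1)$,
$$\frac C\lambda\le\sum_{\ell\ge0}\Big[q_\ell\log\frac1{z_\ell}+\frac{2^\ell}N\log G(z_\ell)\Big].\tag{7}$$
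The same bound holds for $C_E/(2\lambda)$. It holds for $C_\perp/\lambda$ with $G_\perp$ in place of $G$.

For Theorem 1 we may assume $N\ge1$. Otherwise, the bounds $C\le\lambda q\log d$ and $C_E\le2\lambda q\log d$, obtained by revealing the whole history, suffice. Proposition 1(b) gives
$$\sum_\ell\ell q_\ell=\sum_{\ell\ge0}\sum_{j>\ell}q_j\le1+\sum_{\ell\ge1}2^{1-\ell}=3.$$
For $z\le1/2$ we have $-\log(1-z)\le2z$. Hence $\log G(z)\le2dz+d^2z^2$ and $\log G_\perp(z)\le2dz$.

Take $z_\ell=\frac12\,4^{-\ell}\min(1,\sqrt N/d)$. The first terms in (7) sum to at most $q\log^+(d/\sqrt N)+7$. The second terms sum to at most $2/\sqrt N+2/7<3$. This proves the upper bound in (5) and that for $C_E$.

For $C_\perp$, take $z_\ell=\frac12\,4^{-\ell}\min(1,N/d)$. The two sums are at most $q\log^+(d/N)+7$ and $2$, which proves the upper bound in (6).

For Theorem 2, let $N>0$ be arbitrary. The generating function is at most $(1-z)^{-\nu}$, with $\nu=d^2$ for $G$ and $\nu=d$ for $G_\perp$. Also $q_\ell\le2^{2-\ell}$. Put $y_\ell=4^{1-\ell}N/\nu$ and $z_\ell=y_\ell/(1+y_\ell)$. The right side of (7) is then at most
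$$2\sqrt{\frac\nu N}\ \sum_{\ell\ge0}\frac{y_\ell\log(1+1/y_\ell)+\log(1+y_\ell)}{\sqrt{y_\ell}} .$$
Each summand is at most a universal constant times $\min(y_\ell^{1/4},y_\ell^{-1/4})$. The $y_\ell$ form a geometric sequence of ratio $1/4$, so the sum is universally bounded. This proves Theorem 2.

*Achievability:* Use $r$ and $L$ from (3). By Proposition 3 with $\delta=1/n$, it is enough to bound $|\Omega|ab$ in each case.

*Product states.* If $r>d/2$, the left side of (5) is negative, so assume $r\le d/2$. A random codeword assigns an independent Haar-random projector $P_j$ of rank $r$ to block $j$, and sends $(P_j/r)^{\otimes L}$ in that block.

All carriers in a block have the same state, so the codeword and the pattern determine the output. It is a normalized projector of rank $r^k$. Each block has at most $r^2$ survivors, so by Proposition 4 the averaged output has purity at most $(3/d)^k$. With $\Omega$ from Proposition 2,
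$$|\Omega|ab\le24^n(3r/d)^{qn}2^{o(n)}.$$
Therefore
$$\frac{C_\otimes}\lambda\ge q\log\frac d{3r}-\log24\ge q\log\frac d{\sqrt{N_+}}-\log(72\sqrt2),$$
and $\log(72\sqrt2)<7$. Here and below, $\log$ can be replaced by $\log^+$ in the leading term because capacities are nonnegative.

*Fixed basis.* Send independent uniform basis vectors. Refine the pattern by recording each survivor's position within its input block, so that $|\Omega|\le24^nL^{qn}2^{o(n)}$. The output is pure, and its average has purity $d^{-k}$. Hence
$$C_\perp/\lambda\ge q\log(d/L)-\log24\ge q\log(d/N_+)-\log48 .$$

*Entanglement assistance.* Share $n$ maximally entangled pairs, and apply independent uniform generalized Pauli operators to the transmitted halves. Given the refined pattern, the receiver's state is a normalized projector of rank $d^{n-k}$. Its average is maximally mixed on $n+k$ systems of dimension $d$. Hence
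$$C_E/\lambda\ge q\log(d^2/L)-\log24\ge2q\log(d/\sqrt{N_+})-\log48.\qquad∎$$

### C. Proof of Theorem 3

We use Klesse's random coding bound [17, Eqs. (35), (38)]. Let $\mathcal M$ be the map formed by $A$ of the Kraus operators of a channel, and let $\pi$ be the maximally mixed input. For every $M$ not exceeding the input dimension, there are an $M$-dimensional code and a recovery map for the channel with entanglement fidelity at least
$$\operatorname{tr}\mathcal M(\pi)-\sqrt{MA}\,\|\mathcal M(\pi)\|_F.\tag{8}$$

We may again assume $r\le d/2$. Let $\Lambda$ be the $r\times r$ Young diagram. Encode each block by
$$X\ \longmapsto\ X\otimes I/f_\Lambda\quad\text{on}\quad\mathcal U_\Lambda\otimes\mathcal V_\Lambda\subset(\mathbb C^d)^{\otimes L}.$$
Permuting the output carriers does not change this map. Keeping any $u$ of them, in any order, therefore defines the same channel $\mathcal E_u$. Put $v=L-u$.

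*Kraus operators of $\mathcal E_u$.* Under $S_u\times S_v$, the space $\mathcal V_\Lambda$ splits into copies of $\mathcal V_\alpha\otimes\mathcal V_\beta$. The multiplicities $c_{\alpha\beta}$ vanish unless $\alpha,\beta\subset\Lambda$, and $\sum c_{\alpha\beta}f_\alpha f_\beta=f_\Lambda$.

By Schur's lemma, the inclusion into $(\mathbb C^d)^{\otimes u}\otimes(\mathbb C^d)^{\otimes v}$ acts on each copy as $W\otimes I$, where $W:\mathcal U_\Lambda\to\mathcal U_\alpha\otimes\mathcal U_\beta$ is an isometry. So $\mathcal E_u$ is a mixture, over these copies, of the maps
$$X\mapsto\operatorname{tr}_{\mathcal U_\beta}(WXW^\dagger)\otimes I/f_\alpha .$$
Each of them needs at most $s_\beta f_\alpha$ Kraus operators.

For a diagram inside $\Lambda$, every factor $d+j-i$ in (1) lies in $[d/2,3d/2]$, and every hook length is at most $2r$. Using $f_\Lambda\le r^L$ and $L^v/v!\le e^L$, the total number of Kraus operators is at most
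$$f_\Lambda\max_\beta\frac{s_\beta}{f_\beta}\le r^L\frac{(3d/2)^v}{v!}\le(er)^L\Big(\frac{3d}{2L}\Big)^v.\tag{9}$$

*Output norm.* The state $\mathcal E_u(I/s_\Lambda)$ is invariant under permutations and under all $U^{\otimes u}$. It is therefore scalar on each $\mathcal U_\alpha\otimes\mathcal V_\alpha$, and only $\alpha\subset\Lambda$ occur. Its operator norm is at most
$$\max_\alpha\frac1{s_\alpha f_\alpha}\le\frac{(2r)^{2u}}{u!\,(d/2)^u}\le e^L(8/d)^u.\tag{10}$$

*The network.* Given the pattern, the encoded channel is a tensor product of channels $\mathcal E_u$, followed by a fixed arrangement of the outputs and erasure flags. Let $\mathcal M$ be the probability-weighted sum of these channels over the patterns of Proposition 2. Then $\operatorname{tr}\mathcal M(\pi)\to1$.

We have $\|\mathcal M(\pi)\|_F^2\le\|\mathcal M(\pi)\|_\infty$. Multiplying (9) and (10) over the blocks gives
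$$A\,\|\mathcal M(\pi)\|_F^2\le24^n(e^2r)^n\Big(\frac{3d}{2r^2}\Big)^{(1-q)n}\Big(\frac8d\Big)^{qn}2^{o(n)}\le(192e^2)^n\Big(\frac rd\Big)^{(2q-1)n}2^{o(n)}.$$
By (8), every positive rate below $(2q-1)\log(d/r)-\log(192e^2)$ qubits per carrier is achievable. Such a code fits in the input space, whose dimension is $s_\Lambda^{n/L}\ge(d/4r)^n$. Finally, $r\le\sqrt{2N_+}$ and $\log(192\sqrt2\,e^2)<11$. ∎

### D. Proof of Theorem 4

*Busy periods.* A busy period is a maximal interval during which the network is nonempty. Reordering occurs only within busy periods, and $T$ identifies them. Successive busy periods are i.i.d., so their permutations are independent given $T$. At most two of them straddle the ends of the codeword, and their sizes are bounded in probability.

Let $B$ be the number of carriers in a busy period. The carriers' total service requirements $Y_1,Y_2,\dots$ are i.i.d., with $\mathbb Ee^{sY_1}<\infty$ for some $s>0$. Some server works throughout a busy period, so $B>m$ requires $m$ further emissions within time $Y_1+\dots+Y_m$. Hence
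$$\mathbb P(B>m)\le\frac{\lambda^m\,\mathbb E(Y_1+\dots+Y_m)^m}{m!}\le\Big(\frac\lambda s\,\mathbb Ee^{sY_1}\Big)^m .$$
It follows that $\mathbb EB\to1$ and $\mathbb E[\log B!\,;B\ge3]=O(\lambda^2)$.

When $B=2$, let $\theta$ be the conditional probability, given $T$, that the two carriers are swapped. Define
$$\varepsilon=\mathbb E[h(\theta);B=2]\,/\,\mathbb EB .$$

Measure time from the first emission. Let $y$ be the second emission time and $u<v$ the delivery times. On $\{B=2\}$, their joint density with the order $\sigma$ is $\lambda e^{-\lambda v}g_\sigma(y,u,v)$ for $0<y<u<v$. Here $\sigma=1$ denotes a swap, and $g_\sigma$ is the delivery density for two carriers alone in the network. Thus $\theta=g_1/(g_0+g_1)$ does not depend on $\lambda$, and monotone convergence gives
$$\frac\varepsilon\lambda\to\int h(\theta)(g_0+g_1)\le\int_0^\infty\mathbb P(Y_1>y)\,dy<\infty .$$

To see that the limit is positive, fix a shortest route $\gamma$. Letting both carriers follow $\gamma$ shows that $g_0>0$ almost everywhere. It remains to show that a swap has positive probability.

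If some reachable node lies off $\gamma$, the first carrier can wait there while the second traverses $\gamma$. Otherwise, no link skips forward along $\gamma$, because $\gamma$ is shortest. A second route must then use a link from $\gamma_i$ to $\gamma_j$ with $j\le i$. Both carriers can queue at $\gamma_i$, after which the first takes this link and the second leaves ahead of it.

*Achievability:* Let $n$ be even. Encode the pairs $(1,2),(3,4),\dots$ independently and uniformly in the basis
$$|00\rangle,\qquad|11\rangle,\qquad(|01\rangle\pm|10\rangle)/\sqrt2 .$$
Call the resulting vector $\psi_x$.

A busy period consisting of carriers $j,j+1$ is *harmless* if $j$ is odd, or if $j$ is even and the two pairs involved are both $|00\rangle$ or both $|11\rangle$. A harmless swap fixes $\psi_x$ up to sign and commutes with the permutations of all other busy periods. For even $j$, the period is harmless with probability $1/8$.

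For a permutation $\Pi$ preserving the busy periods, let $\iota(\Pi)$ be the sum of $-\log\mathbb P(\text{order given by }\Pi\mid T)$ over the two-carrier periods that are not harmless.

The parities of the first indices of successive busy periods form an irreducible symmetric two-state chain. Each parity is independent of the period that it starts. The harmlessness indicators are finitely dependent and independent of the traffic, and the summands have bounded second moments. The law of large numbers therefore gives, for the actual permutation,
$$\frac{\iota(\Pi)}n\to\frac12\cdot\frac78\,\varepsilon=\frac7{16}\varepsilon\quad\text{in probability}.$$

The receiver replaces each erasure flag by a maximally mixed qubit. Fix $\eta>0$. Let $\Gamma_x$ project onto the span of all vectors $E\,\Pi\psi_x$, where $E$ is a Pauli operator on the erased positions, $\Pi$ preserves the busy periods, and $\iota(\Pi)\le n(7\varepsilon/16+\eta)$. With probability tending to one, the output is supported in this span.

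At most $2^{n(7\varepsilon/16+\eta)}$ choices of orders on the non-harmless two-carrier periods meet the bound on $\iota$, because their probabilities sum to at most one. Each larger period contributes a factor $B!$, and each erasure a factor $4$. So, outside a traffic event of vanishing probability, for every $x$,
$$\log\operatorname{rank}\Gamma_x\le n\Big(\frac7{16}\varepsilon+O(\lambda^2)+2(1-q)+2\eta\Big).$$
For each history, the output averaged over $x$ is $I/2^n$. An independent codeword $x'$ thus contributes $2^{-n}\,\mathbb E\operatorname{rank}\Gamma_{x'}$ on average to the sum in (4). Applying (4) and letting $\eta\to0$ proves the lower bound.

*Upper bound:* Suppose that product codes achieve $R$ bits per carrier. The error is linear in each codeword, so we may take the codewords to be pure product states. Let $X$ be the uniform message, $\bar\rho$ the average codeword, and $B_0$ the output that would be obtained without erasures.

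The actual output is obtained from $B_0$ and the erasure positions, whose entropy is at most $nh(1-q)+o(n)$. With $R'=R-h(1-q)$, Fano's inequality and data processing give
$$nR'-o(n)\le I(X;B_0\mid T)\le\min\{\,n-S(B_0\mid X,T),\ S(\bar\rho)\,\}.\tag{11}$$

Given $X$ and $T$, the state of $B_0$ is a tensor product over busy periods. Consider a period with two carriers in states $\phi,\phi'$. Its two possible outputs have inner product $F=|\langle\phi|\phi'\rangle|^2$. They can be discriminated unambiguously, with success probability $1-F$ for each [18]. This measurement extracts $(1-F)h(\theta)$ bits about the order. By Holevo's bound, the output of the period has at least that much entropy.

Let $\bar F_j$ be the average of $F$ over codewords at positions $j,j+1$. By the renewal theorem, carrier $j$ starts a busy period with probability tending to $1/\mathbb EB$. The traffic is independent of the message, so
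$$S(B_0\mid X,T)\ge\varepsilon\sum_{j<n}(1-\bar F_j)-o(n).\tag{12}$$

Now $\bar F_j$ is the expectation of the swap operator in the marginal $\bar\rho_{j,j+1}$, and this expectation equals $1/2$ in the state $I/4$. Put $\delta_j=2-S(\bar\rho_{j,j+1})$. Pinsker's inequality gives $\bar F_j\le\frac12+\sqrt{2\delta_j}$. Subadditivity, applied separately to odd and even $j$, and (11) give
$$\sum_j\delta_j\le2\big(n-S(\bar\rho)\big)\le2n(1-R')+o(n).$$
Combining this with (11), (12) and the concavity of the square root yields
$$1-R'\ge\varepsilon\Big(\frac12-2\sqrt{1-R'}\Big).$$
Either $1-R'\ge\varepsilon/2$, or the right side is at least $\varepsilon/2-\sqrt2\,\varepsilon^{3/2}$. In both cases,
$$R\le1-\frac\varepsilon2+\sqrt2\,\varepsilon^{3/2}+h(1-q).\qquad∎$$

## References

[1] J. Mandalapu and K. Jagannathan, "The classical capacity of quantum Jackson networks with waiting time-dependent erasures," arXiv:2206.04262, 2022.

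[2] A. Chatterjee, K. Jagannathan, and P. Mandayam, "Qubits through queues: The capacity of channels with waiting time dependent errors," arXiv:1804.00906, 2018.

[3] P. Mandayam, K. Jagannathan, and A. Chatterjee, "The classical capacity of additive quantum queue-channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, pp. 432–444, 2020.

[4] J. M. Walsh and S. Weber, "Capacity region of the permutation channel," *Proc. Allerton Conf.*, pp. 646–652, 2008.

[5] A. Makur, "Coding theorems for noisy permutation channels," arXiv:2007.07507, 2020.

[6] R. Heckel, I. Shomorony, K. Ramchandran, and D. N. C. Tse, "Fundamental limits of DNA storage systems," *Proc. IEEE ISIT*, pp. 3130–3134, 2017.

[7] A. Diebra, D. González-Lociga, M. Hillery, J. Calsamiglia, and E. Bagan, "Quantum-enhanced zero-error communication and storage under positional uncertainty," arXiv:2605.28945, 2026.

[8] S. D. Bartlett, T. Rudolph, and R. W. Spekkens, "Reference frames, superselection rules, and quantum information," *Rev. Mod. Phys.*, vol. 79, p. 555, 2007.

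[9] J. von Korff and J. Kempe, "Quantum color-coding is better," arXiv:quant-ph/0405086, 2004.

[10] A. Hayashi, T. Hashimoto, and M. Horibe, "Extended quantum color coding," *Phys. Rev. A*, vol. 71, 012326, 2005.

[11] R. Kötter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, pp. 3579–3591, 2008.

[12] C. Macchiavello and G. M. Palma, "Entanglement-enhanced information transmission over a quantum channel with correlated noise," *Phys. Rev. A*, vol. 65, 050301, 2002.

[13] M. B. Hastings, "Superadditivity of communication capacity using entangled inputs," *Nature Phys.*, vol. 5, pp. 255–257, 2009.

[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Ch. I. Oxford Univ. Press, 1995.

[15] B. Simon and R. D. Foley, "Some results on sojourn times in acyclic Jackson networks," *Management Sci.*, vol. 25, pp. 1027–1034, 1979.

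[16] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, pp. 1753–1768, 2003.

[17] R. Klesse, "Approximate quantum error correction, random codes, and quantum channel capacity," arXiv:quant-ph/0701102, 2007.

[18] A. Peres, "How to differentiate between non-orthogonal states," *Phys. Lett. A*, vol. 128, p. 19, 1988.
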